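# Sharp bounds on the gain from a regression model in robust marginal location estimation with data missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** When responses and some covariates are missing at random, a marginal $M$-location can be estimated by inverse probability weighting or, using a regression model with independent errors, by convolution. We determine how much asymptotic variance the regression model can save when the error and covariate distributions are unrestricted. The scale is given, and the score is bounded, odd, and nondecreasing and concave on the positive half-line, as for the median and Huber's estimator. Even if the regression function is known, no regular estimator improves on efficient weighting by a factor larger than $\max\{3\kappa/2,\,4\kappa-3\}$, where $\kappa$ is the mean inverse propensity. This constant is best possible for every $\kappa$ and every continuous score in the class. For a constant propensity $p$, the best constant is $1+2/\{p+\sqrt{3p(4-p)}\}$, which is $3/2$ for complete data. For the median we find the exact maximal gain for each distribution of the propensity bounded away from zero. In contrast, for the bisquare score with an $S$-scale the corresponding variance ratio is unbounded.

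## 1 Introduction

Consider a response $y\in\mathbb R$ and covariates $\mathbf x\in\mathbb R^d$ satisfying

$$y=\mu(\mathbf x)+\epsilon, \tag{1}$$

with $\epsilon$ independent of $\mathbf x$. As is customary in robustness, no moments are assumed. A subvector $\mathbf z$ of $\mathbf x$ is always recorded, whereas $y$ and the other covariates are available only when an indicator $\delta$ equals one. Following Chen *et al.* (2015), the data are missing at random (MAR) in the sense that

$$\mathbb P(\delta=1\mid y,\mathbf x)=p(\mathbf z). \tag{2}$$

The target is an $M$-location of the distribution of $y$, to be estimated from $n$ independent copies of $(\mathbf z,\delta,\delta\mathbf x,\delta y)$.

Bianco *et al.* (2020) study three estimators in this setting. The inverse probability weighted (IPW) estimator and its augmented version make no use of (1). The third one convolves estimators of the distributions of $\epsilon$ and $\mu(\mathbf x)$, an idea used for missing responses by Müller (2009) and Sued and Yohai (2013). It can be badly biased when the regression model is wrong, so its appeal rests on the variance it saves when the model is right. Bianco *et al.* (2020) point to their limit theorems as a means of measuring this advantage, but give no bound for it. In their simulations, the $M$-estimator gains nothing from convolution over augmented weighting. One may wonder whether other distributions, or a better use of (1), would lead to large gains.

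The literature on efficiency under independent errors does not settle this question. Müller (2009) and Dai and Müller (2019) construct efficient estimators of expectations in parametric regression with missing responses. Schick and Wefelmeyer (2013) do so for the response density in nonparametric regression, and Kim (2026) compares structured and nonparametric efficiency bounds for treatment effects. These results describe the optimal variance at a given distribution. We look instead for the largest possible variance ratio over all distributions, in the spirit of Hodges and Lehmann (1956).

Our goal is to compute this ratio for bounded odd scores that are nondecreasing and concave on $[0,\infty)$, with a given scale. We allow the estimator to know $\mu$, so the bounds cover parametric, semiparametric and nonparametric fits at once. With complete data, the regression model is worth at most $50\%$ more observations. If half of the cases are incomplete completely at random, it is worth at most $72\%$ more. Under (2), and for continuous scores, the largest factor is $\max\{3\kappa/2,4\kappa-3\}$, where $\kappa=\mathbb E\{1/p(\mathbf z)\}$. The two branches come from different extremal models: uniform errors for $\kappa\le 6/5$, and errors with rare one-sided outliers for $\kappa\ge6/5$.

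The proofs rest on two inequalities for a score applied to a sum of independent variables. The closest earlier result is the lower bound for the variance of the Mann–Whitney statistic in Birnbaum and Klose (1957), which builds on work of van Dantzig; see also Johnson (1975). For the sign score and continuous distributions, that bound is equivalent to our first inequality. Since the inequality is quadratic in the score, it does not extend to other scores by writing them as mixtures of sign functions. To our knowledge, the extension, the second inequality and the sharp constants under MAR are new.

Section 2 defines the gain. Section 3 contains the inequalities and the sharp bounds, and Section 4 shows that no such bound holds for the bisquare score. We close with some remarks in Section 5. The Appendix contains the proofs.

## 2 Notation and preliminaries

Fix a scale $\varsigma_0>0$ and a score $\psi$, and let $\Lambda(t)=\mathbb E\psi((y-t)/\varsigma_0)$. The $M$-location $\theta$ is the point where $\Lambda$ changes sign, and $u=(y-\theta)/\varsigma_0$. We use the following assumptions.

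**A1** $\inf_{\mathbf z}p(\mathbf z)>0$.

**A2** $\psi$ is bounded, odd and not identically zero. On $[0,\infty)$ it is nondecreasing and concave.

**A3** $\Lambda(\theta)=0$, the derivative $\Lambda'(\theta)=-A/\varsigma_0$ exists with $A>0$, and $\mathbb E\psi^2(u)>0$.

Assumption **A2** allows a jump at the origin. It covers $\psi=\operatorname{sign}$, which gives the median, as well as Huber's score, $\tanh$ and $\arctan$. For smooth scores, $A=\mathbb E\psi'(u)$.

Let $\bar p=\mathbb Ep(\mathbf z)$, $\kappa=\mathbb E\{1/p(\mathbf z)\}$ and

$$r(\mathbf z)=\mathbb E(\psi(u)\mid\mathbf z),\qquad a(\mathbf x)=\mathbb E(\psi(u)\mid\mathbf x),\qquad b(\epsilon)=\mathbb E(\psi(u)\mid\epsilon).$$

The two quantities to be compared are

$$\gamma_{\rm IPW}=\mathbb E\frac{\psi^2(u)}{p(\mathbf z)}-\mathbb E\left(\frac{1-p(\mathbf z)}{p(\mathbf z)}\,r^2(\mathbf z)\right), \tag{3}$$

$$\gamma_*=\mathbb Er^2(\mathbf z)+\mathbb E\frac{\{a(\mathbf x)-r(\mathbf z)\}^2}{p(\mathbf z)}+\frac{\mathbb Eb^2(\epsilon)}{\bar p}. \tag{4}$$

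Under the conditions of Theorem 3.1.1(c) in Bianco *et al.* (2020), $\varsigma_0^2\gamma_{\rm IPW}/A^2$ is the asymptotic variance of the IPW estimator with a kernel propensity. It is also the efficiency bound when (1) is not assumed; see Robins *et al.* (1994) and Hahn (1998).

The next result explains the role of $\gamma_*$. It is a standard information calculation, of the kind in Müller (2009). As usual, an estimator is called regular if its normalized error has the same limit law under all $n^{-1/2}$-perturbations along smooth submodels.

**Proposition 2.1.** *Assume (1), (2) and **A1** to **A3**. Let $\mu$ and $p$ be known, and let the distributions of $\mathbf x$ and $\epsilon$ be unrestricted.*

*a) For every regular estimator $\widehat\theta$, the limit law of $\sqrt n(\widehat\theta-\theta)$ has variance at least $\varsigma_0^2\gamma_*/A^2$.*

*b) If $\mathbf z=\mathbf x$, this variance is attained by the convolution estimator, defined as a point of sign change of*

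$$\widehat\Lambda(t)=\frac1{n^2}\sum_{i,j}\delta_i\,\psi\left(\frac{y_i-\mu(\mathbf x_i)+\mu(\mathbf x_j)-t}{\varsigma_0}\right).$$

We therefore define the *gain* as

$$G=\gamma_{\rm IPW}/\gamma_*.$$

It bounds the efficiency, relative to efficient weighting, of every regular estimator that uses (1).

**Remark 2.1.** Bianco *et al.* (2020) take $\varsigma_0=S(Q_y)$, where $S$ is a scale functional and $Q_y$ is the law of $y$. Their normality theorems assume that

$$\mathbb E\psi((y-\theta)/\varsigma)=0\quad\text{for all }\varsigma>0. \tag{5}$$

Part a) remains valid for this target if (5) holds, $S$ is weakly continuous at $Q_y$ and $\psi$ has a bounded continuous derivative. Hence the upper bounds below also apply in that case. The statements on sharpness refer to a given $\varsigma_0$, except for the median, which does not depend on the scale.

## 3 The gain for monotone scores

### 3.1 Two inequalities for the interaction variance

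Put

$$V=\mathbb E\psi^2(u),\qquad V_\mu=\mathbb Ea^2(\mathbf x),\qquad V_\epsilon=\mathbb Eb^2(\epsilon),\qquad V_I=V-V_\mu-V_\epsilon .$$

Thus $V_I$ is the variance of the interaction term in the decomposition of Hoeffding (1948). With complete data, it is the part of the variance that convolution removes. Also let $v(s)=\operatorname{Var}\psi((\epsilon-s)/\varsigma_0)$.

**Theorem 3.1.1.** *Assume (1), **A2** and $\mathbb E\psi(u)=0$. Whatever the distributions of $\mu(\mathbf x)$ and $\epsilon$,*

$$V_I\le(1-\lambda)(V-V_\mu)+\frac{\lambda^2}{3}V\qquad\text{for all }0\le\lambda\le1, \tag{6}$$

$$9V_I+\sup_{s\in\mathbb R}v(s)\le4V. \tag{7}$$

*In particular, $V_I\le V/3$.*

To relate these inequalities to the gain, let $X=\theta-\mu(\mathbf x)$, so that $v(X)=\operatorname{Var}(\psi(u)\mid\mathbf x)$. Conditioning in (3) and (4) gives

$$\gamma_{\rm IPW}=V+\mathbb E\left\{\left(\frac1{p(\mathbf z)}-1\right)v(X)\right\}+\Omega,\qquad \gamma_*=V_\mu+\frac{V_\epsilon}{\bar p}+\Omega, \tag{8}$$

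where $\Omega=\mathbb E[\{1/p(\mathbf z)-1\}\{a(\mathbf x)-r(\mathbf z)\}^2]\ge0$ is the cost of the missing covariates. The regression model does not reduce $\Omega$. It helps by removing the interaction, and by lending residuals to regions where the propensity is small and $v(X)$ is large. Inequality (7) shows that these two benefits cannot both be at their largest.

### 3.2 Data missing completely at random

Let $\varrho=\mathbb Er^2(\mathbf z)/V$ be the share of the variance of the score explained by the always observed covariates. Define

$$\iota(\varrho)=\begin{cases}1/3,&0\le\varrho\le1/3,\\ (1-\varrho)(1+3\varrho)/4,&1/3\le\varrho\le1.\end{cases}$$

**Theorem 3.2.1.** *Assume (1), (2), **A2** and **A3**, with constant propensity $p\in(0,1]$. Then*

$$G\;\le\;1+\frac{\iota(\varrho)}{1-(1-p)\varrho-\iota(\varrho)}\;\le\;g(p):=1+\frac{2}{p+\sqrt{3p(4-p)}}. \tag{9}$$

*For the median, the first bound is attained for every $p$ and every $\varrho\in[0,1)$. For each score satisfying **A2** and each $p$, the supremum of $G$ equals $g(p)$, already over linear models with one fully observed covariate.*

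**Remark 3.2.1.** If the always observed covariates carry no information on the response, then $\varrho=0$ and $G\le3/2$ for every $p$. In general, $g(p)\sim(3p)^{-1/2}$ as $p\to0$.

The models that approach $g(p)$ have a symmetric covariate and symmetric errors. For smooth scores, the vector $\mathbf c$ through which the slope estimator enters the limit law of the convolution estimator (Sued and Yohai, 2013, Theorem 2) then vanishes. So sharpness does not depend on the slope being known.

### 3.3 Data missing at random

A propensity that varies with $\mathbf z$ allows larger gains.

**Theorem 3.3.1.** *Assume (1), (2) and **A1** to **A3**. Then*

$$G\le\max\left\{\frac{3\kappa}2,\;4\kappa-3\right\}. \tag{10}$$

*For each continuous score satisfying **A2** and each $\kappa\ge1$, the right-hand side is the supremum of $G$ over the models with $\mathbb E\{1/p(\mathbf z)\}=\kappa$. For the median, the supremum is $3\kappa/2$. In both cases, linear models with one fully observed covariate suffice.*

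Table 1 evaluates these bounds. For the same $\kappa$, the largest gain has order $\sqrt\kappa$ when the propensity is constant and order $\kappa$ when it may vary.

**Table 1.** Supremum of the gain $G$.

| $1/\kappa$ | 1 | 0.9 | 0.75 | 0.5 | 0.25 | 0.1 |
|---|---|---|---|---|---|---|
| Constant propensity, any score in **A2** | 1.50 | 1.53 | 1.58 | 1.72 | 2.04 | 2.69 |
| MAR, median | 1.50 | 1.67 | 2.00 | 3.00 | 6.00 | 15.00 |
| MAR, any continuous score in **A2** | 1.50 | 1.67 | 2.33 | 5.00 | 13.00 | 37.00 |

For the median we can prescribe the whole distribution of the propensity. Let $\Pi$ be the quantile function of $p(\mathbf z)$. For $0\le\omega\le1$, define $k_\omega(t)=1-\omega+\omega/\Pi(t)$ and

$$\Phi(\omega)=\frac1{\bar p}-\omega\kappa+\int_0^1\min_{0\le s\le1}\left\{k_\omega(t)s^2-\frac{2ts}{\bar p}\right\}dt .$$

**Theorem 3.3.2.** *Let $\psi=\operatorname{sign}$, and fix a distribution for $p(\mathbf z)$ that is bounded away from zero. Then $\Phi$ has a unique zero $\omega_*$, which lies in $(0,1]$. The maximum of $G$ over the models satisfying (1), (2) and **A3** with this propensity distribution is $1/\omega_*$.*

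This last bound involves only the law of $(\mathbf z,\delta)$, so it can be assessed before any regression model is fitted.

## 4 The gain for the bisquare score

The numerical work in Bianco *et al.* (2020) uses the bisquare loss $\rho_c(t)=1-\{1-(t/c)^2\}_+^3$, whose score $\psi=\rho_c'$ is not monotone. Given $0<c_0\le c$, let $S(Q_y,t)$ solve $\mathbb E\rho_{c_0}((y-t)/S(Q_y,t))=1/2$. The $S$-scale is $\varsigma_0=\min_tS(Q_y,t)$, and $\theta$ minimizes $\mathbb E\rho_c((y-t)/\varsigma_0)$ over $t$. We keep the definition of $G$ as the ratio of (3) to (4).

**Theorem 4.1.** *Fix $0<c_0\le c$. For every sufficiently large $M$ there is a model $y=x+\epsilon$, with $x$ and $\epsilon$ independent, bounded and symmetric, such that both minimizers above are unique, $\varsigma_0=1$, $\theta=0$, $\mathbb E\psi'(u)>0$ and (5) holds. In this model, with $\mathbf z=x$ and any propensity satisfying **A1**,*

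$$G\ge\frac{\bar p\,M}{64\,c}.$$

Thus the ratio is unbounded even for complete data. In the example, nearly half of the responses lie where the score vanishes. It rules out a distribution-free bound, but does not suggest that large gains are typical.

## 5 Final Remarks

For monotone concave scores, the variance saved by a regression model with independent errors is limited by explicit constants that no refinement of the convolution method can improve. When a quarter of the cases are incomplete completely at random, the asymptotic standard deviation can be reduced by at most about $20\%$. Since the bias under a wrong regression model does not vanish as $n$ grows, this gives theoretical support to the preference of Bianco *et al.* (2020) for augmented weighting when the propensities are moderate.

The bounds concern estimators that are valid for arbitrary error and covariate distributions. Procedures that impose symmetry or a parametric error law are not covered. When the scale is a functional of $Q_y$ and the tuning constant is fixed, the bounds hold under the conditions of Remark 2.1, but we have not determined the best constants for that case.

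## A Appendix

By rescaling, we take $\varsigma_0=1$ and, under **A2**, $\sup\psi=1$.

Under **A2**, $\psi$ is subadditive on $[0,\infty)$, because it is concave there and $\psi(0)=0$. Together with monotonicity, this gives

$$0\le\psi(t_1)+\psi(t_2)-\psi(t_1+t_2)\le\psi(\min\{t_1,t_2\}),\qquad t_1,t_2\ge0. \tag{A.1}$$

Write $\phi_s(e)=\psi(e-s)$. For $e'\le e$ and every $s$,

$$0\le\phi_s(e)-\phi_s(e')\le2\psi\left(\frac{e-e'}2\right). \tag{A.2}$$

If $e'\le s\le e$, the upper bound is concavity. Otherwise, subadditivity bounds the difference by $\psi(e-e')\le2\psi((e-e')/2)$.

Define

$$\chi(e)=\mathbb E\psi(e-\epsilon),\qquad m(s)=\mathbb E\phi_s^2(\epsilon),\qquad \tau(s)=\operatorname{Var}\{\phi_s(\epsilon)-\chi(\epsilon)\},\qquad C(s)=\operatorname{Cov}(\phi_s(\epsilon),\chi(\epsilon)).$$

Since $\psi$ is odd, $\mathbb E\chi(\epsilon)=0$.

**Lemma A.1.** *Under **A2**, for any distribution of $\epsilon$ and all $s,s_0\in\mathbb R$,*

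$$\text{a) } v(s)\le2C(s),\qquad\text{b) } 3\tau(s)\le m(s),\qquad\text{c) } 9\tau(s)+v(s_0)\le4m(s).$$

**Proof.** Let $\epsilon_1,\epsilon_2,\epsilon_3$ be independent copies of $\epsilon$.

a) By oddness, (A.2) and monotonicity,

$$2C(s)=\mathbb E[\{\phi_s(\epsilon_1)-\phi_s(\epsilon_2)\}\psi(\epsilon_1-\epsilon_2)]\ge\tfrac12\mathbb E\{\phi_s(\epsilon_1)-\phi_s(\epsilon_2)\}^2=v(s).$$

b) We express $\tau(s)$ through triples, as is done for the scores of a tournament in Kendall and Babington Smith (1940). Let $w=|\phi_s|$ and

$$K(e,e')=\psi(e-e')-\phi_s(e)+\phi_s(e').$$

This kernel is antisymmetric, and $\mathbb EK(e,\epsilon)=\chi(e)-\phi_s(e)+\mathbb E\phi_s(\epsilon)$. Hence

$$\tau(s)=\mathbb E\{K(\epsilon_1,\epsilon_2)K(\epsilon_1,\epsilon_3)\}.$$

Order the line by listing first $[s,\infty)$ and then $(-\infty,s)$, each increasingly, and call this order $\preceq$. If $e'\preceq e$, then $K(e,e')$ equals the middle term of (A.1), with

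$$(t_1,t_2)=\begin{cases}(e-e',\,e'-s),&s\le e'\le e,\\ (e-e',\,s-e),&e'\le e<s,\\ (s-e,\,e'-s),&e<s\le e'.\end{cases}$$

In each case $\min\{t_1,t_2\}\le\min\{|e-s|,|e'-s|\}$, so

$$0\le K(e,e')\le\min\{w(e),w(e')\}\qquad\text{for }e'\preceq e. \tag{A.3}$$

Arrange the three errors as $e_1\preceq e_2\preceq e_3$. Put $w_i=w(e_i)$ and $K_{ij}=K(e_j,e_i)$ for $i<j$. Symmetrization gives $3\tau(s)=\mathbb ER$, where

$$R=K_{13}(K_{12}+K_{23})-K_{12}K_{23}.$$

Let $w_{(1)}\le w_{(2)}\le w_{(3)}$ be the ordered $w_i$. If $e_2\ge s$, then $w_2\ge w_1$. If $e_2<s$, then $w_2\ge w_3$. Thus $w_{(1)}$ equals $w_1$ or $w_3$.

The expression $R$ and the constraints $0\le K_{ij}\le\min\{w_i,w_j\}$ are symmetric in the indices 1 and 3, so we may assume $w_3=w_{(1)}$. By (A.3), $K_{13},K_{23}\le w_{(1)}$ and $K_{12}\le w_{(2)}$. Therefore

$$R\le K_{12}(w_{(1)}-K_{23})+w_{(1)}K_{23}\le w_{(1)}w_{(2)}.$$

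Let $W$ be the quantile function of $w(\epsilon)$ and let $L(t)=\int_0^tW$. The two smallest of three uniform variables have density $6(1-t)$ on $\{0<t'<t<1\}$. Integrating by parts, we get

$$\tau(s)\le\tfrac13\mathbb E\,w_{(1)}w_{(2)}=2\int_0^1(1-t)W(t)L(t)\,dt=\int_0^1L^2(t)\,dt. \tag{A.4}$$

Since $L$ is convex, $L(t)\le tL(1)$. Hence $3\tau(s)\le L^2(1)\le\int_0^1W^2=m(s)$.

c) If $m(s)=0$, then $\epsilon=s$ almost surely and the claim is trivial. Assume $m(s)>0$.

We first bound $v(s_0)$ in terms of $W$. Let $H$ be the quantile function of $\phi_{s_0}(\epsilon)$. For $t>1/2$, put $H_+(t)=H(t)-H(1/2)$ and $H_-(t)=H(1/2)-H(1-t)$. Set both equal to zero for $t\le1/2$, and let $D=H_++H_-$. With integrals over $(0,1)$, we have $v(s_0)=\int(H_+^2+H_-^2)-(\int H_+-\int H_-)^2$. Consequently,

$$\int D^2-\left(\int D\right)^2-v(s_0)=2\int H_+H_--4\int H_+\int H_-\ge0.$$

The last step is Chebyshev's integral inequality for two nondecreasing functions on $(1/2,1)$. It follows that

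$$v(s_0)\le\int_0^1(D-\zeta)^2\qquad\text{for every }\zeta\in\mathbb R. \tag{A.5}$$

By (A.2), $|\phi_{s_0}(e)-\phi_{s_0}(e')|\le2\max\{w(e),w(e')\}$, because $|e-e'|/2\le\max\{|e-s|,|e'-s|\}$. The event $\{w(\epsilon)\le W(t)\}$ has probability at least $t$. On it, $\phi_{s_0}(\epsilon)$ lies in a fixed closed interval of length $2W(t)$. The right end of this interval is at least $H(t)$, and its left end is at most the right limit of $H$ at $1-t$. Therefore $0\le D\le2W$ almost everywhere.

The function $t\mapsto W(t)-2\int_t^1W$ is nondecreasing, negative for $t<1/2$ and positive near 1. Let $1-q\in(0,1)$ be a point where it changes sign, and put

$$I=\int_0^{1-q}W,\qquad J=\int_{1-q}^1W.$$

Then $W\le2J$ on $(0,1-q)$ and $W\ge2J$ on $(1-q,1)$. Thus $(D-2J)^2$ is at most $4J^2$ on the first interval and at most $4(W-J)^2$ on the second. Taking $\zeta=2J$ in (A.5) gives $v(s_0)\le4\int_{1-q}^1W^2-4J^2$, and so

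$$4m(s)-v(s_0)\ge4\int_0^{1-q}W^2+4J^2\ge\frac{4I^2}{1-q}+4J^2. \tag{A.6}$$

Next, the convex function $L$ lies below its linear interpolant at $0$, $1-q$ and $1$. Hence (A.4) yields

$$9\tau(s)\le(3+6q)I^2+9qIJ+3qJ^2. \tag{A.7}$$

As $W$ is nondecreasing, we can write $I=(1-q)\ell$ and $J=q(\ell+\nu)$ with $\ell,\nu\ge0$. The right-hand side of (A.6) minus that of (A.7) then equals

$$(1-2q)^2\ell^2+q^2(3q-1)\ell\nu+q^2(4-3q)\nu^2.$$

For $q\ge1/3$, all terms are nonnegative. For $q<1/3$, the first and last terms add up to at least $2q(1-2q)\ell\nu\ge q^2\ell\nu$, while the middle term is at least $-q^2\ell\nu$. This proves c). ∎

**Proof of Theorem 3.1.1.** We have $\psi(u)=\phi_X(\epsilon)$ with $X$ independent of $\epsilon$. Thus $\mathbb Em(X)=V$ and $\mathbb Ev(X)=V-V_\mu$. The variable $\psi(u)-a(\mathbf x)-b(\epsilon)$ has second moment $V_I$ and is orthogonal to all bounded functions of $\epsilon$. Hence

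$$\mathbb E\operatorname{Var}\{\phi_X(\epsilon)-\lambda\chi(\epsilon)\mid X\}=V_I+\mathbb E\{b(\epsilon)-\lambda\chi(\epsilon)\}^2\ge V_I. \tag{A.8}$$

For $0\le\lambda\le1$, parts a) and b) of Lemma A.1 give

$$\operatorname{Var}\{\phi_s(\epsilon)-\lambda\chi(\epsilon)\}=(1-\lambda^2)v(s)-2\lambda(1-\lambda)C(s)+\lambda^2\tau(s)\le(1-\lambda)v(s)+\frac{\lambda^2}3m(s).$$

Averaging over $s=X$ proves (6). For $\lambda=1$, (A.8) reads $V_I\le\mathbb E\tau(X)$. Averaging part c) over $s=X$ and taking the supremum over $s_0$ proves (7). ∎

**Proof of Proposition 2.1.** By (8) and Theorem 3.1.1, $\gamma_*\ge2V/3>0$. By monotonicity and **A3**,

$$\mathbb E|\psi(y-t)-\psi(u)|=|\Lambda(t)|\to0\qquad\text{as }t\to\theta. \tag{A.9}$$

a) For small $|t|$, multiply the law of $\mathbf z$ by $1+tr$, the conditional law of $\mathbf x$ given $\mathbf z$ by $1+t(a-r)/p$, and the law of $\epsilon$ by $1+tb/\bar p$. The perturbations are bounded and have mean zero under the respective laws. They define a submodel, differentiable in quadratic mean, with the same $\mu$ and $p$. Its observed-data score is

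$$\xi=r+\frac{\delta}{p}(a-r)+\frac\delta{\bar p}\,b .$$

By (1) and (2), $\epsilon$ is independent of $(\mathbf x,\delta)$. The three terms are orthogonal, and $\mathbb E\xi^2=\gamma_*$.

Let $\Lambda_t$ and $\theta_t$ be the perturbed versions of $\Lambda$ and $\theta$. Since $\mathbb E[\psi(u)\{r+(a-r)/p+b/\bar p\}]=\gamma_*$, (A.9) shows that, for each fixed $h$,

$$\Lambda_t(\theta+ht)=t(\gamma_*-hA)+o(t). \tag{A.10}$$

Monotonicity of $\Lambda_t$ gives $\theta_t=\theta+t\gamma_*/A+o(t)$.

We now apply the convolution theorem (van der Vaart, 1998, Theorem 8.8). In a family that is differentiable in quadratic mean with information $\mathcal I>0$, the limit law of a regular estimator of a parameter with derivative $\dot\theta$ has $N(0,\dot\theta^2/\mathcal I)$ as a convolution factor. Here $\dot\theta^2/\mathcal I=\gamma_*/A^2$.

In the setting of Remark 2.1, the perturbed scale satisfies $\varsigma_t\to1$. By (5) and dominated convergence, $\mathbb E\psi((y-\theta-ht)/\varsigma_t)=-htA+o(t)$. So (A.10) still holds, and the conclusion is the same.

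b) Up to $O(1/n)$, $\widehat\Lambda(t)$ is a $U$-statistic with a bounded kernel of mean $\bar p\Lambda(t)$. At $t=\theta$, the two projections of the kernel are $\delta b(\epsilon)$ and $\bar p\,a(\mathbf x)$. Their sum is $\bar p\,\xi$, since $r=a$. By (A.9), the kernel is $L^2$-continuous at $\theta$. Hoeffding's decomposition therefore gives, for each $h$,

$$\sqrt n\,\widehat\Lambda(\theta+h/\sqrt n)=\bar p\left(n^{-1/2}\sum_{i=1}^n\xi_i-hA\right)+o_{\mathbb P}(1).$$

As $\widehat\Lambda$ is nonincreasing, $\sqrt n(\widehat\theta-\theta)=A^{-1}n^{-1/2}\sum_i\xi_i+o_{\mathbb P}(1)$. ∎

**Proof of Theorem 3.2.1.** For constant $p$, (3) and (8) give

$$p\gamma_{\rm IPW}=V\{1-(1-p)\varrho\},\qquad p\gamma_*=p\gamma_{\rm IPW}-V_I.$$

By Jensen's inequality, $V_\mu\ge\varrho V$. Taking $\lambda=\min\{1,3(1-\varrho)/2\}$ in (6) yields $V_I\le\iota(\varrho)V$. This is the first bound in (9).

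That bound is nondecreasing in $\varrho$ on $[0,1/3]$. For $s=1-\varrho\in[0,2/3]$, it equals

$$1+\frac{s-3s^2/4}{p(1-s)+3s^2/4}.$$

Put $g_0=g(p)-1$. The last display is at most $g(p)$ if and only if

$$\tfrac34(1+g_0)s^2-(1+g_0p)s+g_0p\ge0.$$

The discriminant is $1-g_0p-g_0^2p(3-p)=0$. Hence the inequality holds, with equality at $s=2(1+g_0p)/\{3(1+g_0)\}\in(0,2/3]$.

For attainment, let $\psi=\operatorname{sign}$. Both of the following models have $\theta=0$ and $V=1$.

If $1/3\le\varrho<1$, put $\lambda=3(1-\varrho)/2$. Take $\mathbf z=x$ uniform on $[-1,1]$, $\mu(x)=x$, and $\epsilon$ uniform on $[-\lambda,\lambda]$. Then $a(x)=\operatorname{sign}(x)\min\{1,|x|/\lambda\}$ and $b(\epsilon)=\epsilon$. Thus $V_\mu=1-2\lambda/3=\varrho$, $V_\epsilon=\lambda^2/3$ and $V_I=\iota(\varrho)$.

If $\varrho<1/3$, take $x_2$ and $\epsilon$ uniform on $[-1,1]$ and $B$ Bernoulli with mean $3\varrho$, all independent. Let $\mathbf z=x_1=Bx_2$ and $\mu(\mathbf x)=x_2$. Then $a(\mathbf x)=x_2$ and $r(\mathbf z)=x_1$, so $\mathbb Er^2=\varrho$ and $V_I=1/3$.

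Finally, for a general score, take the first model with the maximizing $\varrho$ and multiply $\mu$ and $\epsilon$ by $M$. Since $\psi(Mt)\to\operatorname{sign}(t)$, dominated convergence gives $G\to g(p)$ as $M\to\infty$.

In all these models, $y$ has an even, unimodal, Lipschitz density $f$ with compact support. So $\Lambda'(0)=\int\psi f'<0$, and **A3** holds. ∎

**Proof of Theorem 3.3.1.** By (7) and (8),

$$\gamma_{\rm IPW}-\Omega\le V+(\kappa-1)(4V-9V_I),\qquad\gamma_*-\Omega\ge V-V_I.$$

The ratio of the right-hand sides is a linear-fractional function of $V_I/V\in[0,1/3]$. Its values at the endpoints are $4\kappa-3$ and $3\kappa/2$. Their maximum exceeds one, so adding $\Omega\ge0$ to the numerator and the denominator preserves the bound. This proves (10).

For the median, **A3** implies $\mathbb P(y=\theta)=0$, so $V=1$. Then $\gamma_{\rm IPW}\le\kappa$ and $\gamma_*\ge2/3$, which gives $G\le3\kappa/2$.

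For sharpness, take $\mathbf z=x$, so that $\Omega=0$. Let $p=h/(h+\kappa-1)$ on a set $E_h$ of probability $h$, and $p=1$ elsewhere. Then $\mathbb E(1/p)=\kappa$, $\bar p\to1$ as $h\to0$, and

$$\gamma_{\rm IPW}=V+(\kappa-1)\,\mathbb E\{v(X)\mid E_h\}.$$

*First branch.* Let $x$ and $\epsilon/M$ be uniform on $[-1,1]$, $\mu(x)=Mx$ and $E_h=\{|x|\le h\}$. Assumption **A3** holds as in the previous proof. As $M\to\infty$, we have $V\to1$, $V_\mu\to1/3$, $V_\epsilon\to1/3$ and $v(X)\to1-x^2$. Letting next $h\to0$ gives $G\to3\kappa/2$. This holds for every score satisfying **A2**.

*Second branch.* Let $\psi$ be continuous and fix $\eta\in(0,1/2)$. Take $\epsilon=MB+N/M$, where $B$ is Bernoulli with mean $\eta$ and $N$ is an independent standard normal variable. Let $x$ be Bernoulli with mean $h$, $\mu(x)=-Mx/2$ and $E_h=\{x=1\}$. The normal component makes $\Lambda$ smooth with a strictly negative derivative, so **A3** holds.

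As $h\to0$, $\theta$ tends to the unique zero $\theta_M$ of $t\mapsto\mathbb E\psi(\epsilon-t)$. Moreover, $V_\mu\to0$, while $V$ and $V_\epsilon$ tend to $v(\theta_M)$. Therefore

$$G\to1+(\kappa-1)\frac{v(\theta_M+M/2)}{v(\theta_M)}. \tag{A.11}$$

As $M\to\infty$, $\mathbb E\psi(\epsilon-t)\to\eta-(1-\eta)\psi(t)$. The score is continuous, and by concavity it is strictly increasing where $|\psi|<1$. Hence $\theta_M$ converges to the unique solution of $\psi(t)=\eta/(1-\eta)$. It follows that

$$v(\theta_M)\to\eta+\frac{\eta^2}{1-\eta}=\frac\eta{1-\eta},\qquad v(\theta_M+M/2)\to4\eta(1-\eta).$$

So the right-hand side of (A.11) tends to $1+4(\kappa-1)(1-\eta)^2$. Letting $\eta\to0$ gives $4\kappa-3$. ∎

**Proof of Theorem 3.3.2.** For measurable $\alpha:(0,1)\to[0,1]$, set

$$\Gamma_*(\alpha)=\int_0^1\alpha^2+\frac1{\bar p}\left(1-2\int_0^1t\alpha(t)\,dt\right),\qquad\Gamma(\alpha)=\int_0^1\left(\alpha^2+\frac{1-\alpha^2}{\Pi}\right).$$

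Then $\Phi(\omega)=\min_\alpha\{\Gamma_*(\alpha)-\omega\Gamma(\alpha)\}$. The minimum is attained at the nondecreasing function

$$\alpha_\omega(t)=\min\left\{1,\frac{t}{\bar p\,k_\omega(t)}\right\}.$$

Since $1\le\Gamma\le\kappa$, $\Phi$ is continuous and strictly decreasing. Also, $\Gamma_*(\alpha)\ge1+\int(\alpha^2-2t\alpha)\ge2/3$, so $\Phi(0)>0$. The choice $\alpha\equiv1$ shows that $\Phi(1)\le0$. Thus $\omega_*\in(0,1]$ exists and is unique, and $\Gamma_*(\alpha)\ge\omega_*\Gamma(\alpha)$ for all $\alpha$.

Consider a model as in the statement. Then $V=1$ and $v(X)=1-a^2$ almost surely. Let $(X',a')$ be a copy of $(X,a)$ independent of $(\mathbf x,\epsilon)$. Given $X$ and $X'$, the function $\phi_X-\phi_{X'}$ has constant sign. Therefore

$$V_\epsilon=\mathbb E\{\phi_X(\epsilon)\phi_{X'}(\epsilon)\}=1-\mathbb E|\phi_X(\epsilon)-\phi_{X'}(\epsilon)|=1-\mathbb E|a-a'|.$$

Let $\alpha$ be the quantile function of $|a|$. Put $P_\pm(s)=\mathbb P(\pm a>s)$ and $P=P_++P_-$. Then

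$$\mathbb E|a-a'|=2\int_0^1\{P_+(1-P_+)+P_-(1-P_-)\}\le\int_0^1(2P-P^2)=\mathbb E\max\{|a|,|a'|\}=2\int_0^1t\alpha(t)\,dt,$$

with equality if $a$ is symmetric. This is a form of the known inequality $\mathbb E|a-a'|\le\mathbb E|a+a'|$; see Buja *et al.* (1994). By (8), it yields $\gamma_*-\Omega\ge\Gamma_*(\alpha)$.

The decreasing rearrangements of $1-a^2$ and $1/p$ are $1-\alpha^2$ and $1/\Pi$. The Hardy–Littlewood rearrangement inequality therefore gives

$$\gamma_{\rm IPW}-\Omega=\mathbb Ea^2+\mathbb E\frac{1-a^2}{p}\le\Gamma(\alpha).$$

Since $\omega_*\le1$ and $\Omega\ge0$, we conclude that $\gamma_*\ge\omega_*\gamma_{\rm IPW}$.

For equality, take $\mathbf z=x$ and $\epsilon$ uniform on $[-1,1]$, and $p(x)=\Pi(|x|)$. Put $\mu(x)=\operatorname{sign}(x)\alpha_{\omega_*}(|x|)$ where $\alpha_{\omega_*}(|x|)<1$, and $\mu(x)=2\operatorname{sign}(x)$ elsewhere. Then $\theta=0$ and $A=\mathbb P(|\mu(x)|<1)>0$, so **A3** holds. Moreover, $\Omega=0$ and $a(x)=\operatorname{sign}(x)\alpha_{\omega_*}(|x|)$. This variable is symmetric, and both $|a|$ and $p$ are nondecreasing in $|x|$. Hence $\gamma_*=\Gamma_*(\alpha_{\omega_*})=\omega_*\Gamma(\alpha_{\omega_*})=\omega_*\gamma_{\rm IPW}$. ∎

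**Proof of Theorem 4.1.** Take $M>4c$. Let $x$ and $\epsilon$ be independent, each equal to zero with probability $1-\eta$ and otherwise uniform on $[-2M,-M]\cup[M,2M]$. The law of $y$ is symmetric. It consists of an atom of mass $(1-\eta)^2$ at zero and a part with density $f\le1/(2M)$, where

$$f(s)=\frac{\eta^2}{2M}\left(1-\frac{|s|}M\right)\qquad\text{for }|s|<M.$$

The quantity $\mathbb E\rho_{c_0}(y)=1-(1-\eta)^2+O(1/M)$ is continuous in $\eta$. So, for large $M$, we can choose $\eta\in[1/4,1/2]$ with $\mathbb E\rho_{c_0}(y)=1/2$.

For $\rho\in\{\rho_{c_0},\rho_c\}$,

$$1-\mathbb E\rho(y-t)=(1-\eta)^2\{1-\rho(t)\}+\int_{-c}^c\{1-\rho(s)\}f(s+t)\,ds.$$

For $|t|\ge c$, this is at most $c/M<1/4$, whereas at $t=0$ it is at least $1/4$. On $|t|<c$, the integral is even and concave in $t$, and the first term has its unique maximum at zero. Thus $t=0$ is the unique minimizer of $\mathbb E\rho(y-t)$.

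It follows that $S(Q_y,0)=1<S(Q_y,t)$ for $t\ne0$. Hence $\varsigma_0=1$ and $\theta=0$. Symmetry gives (5), and $\mathbb E\psi'(u)=(1-\eta)^2\psi'(0)+O(1/M)>0$ for large $M$.

Since $f\ge\eta^2/(4M)$ on $[-c,c]$, we have $V\ge\int\psi^2/(64M)$. By symmetry, $a(0)=0$. For $|x|\ge M$, the atom of $\epsilon$ does not contribute to $a(x)$, so $|a(x)|\le\int|\psi|/(2M)$. The same holds for $b$. By the Cauchy–Schwarz inequality,

$$V_\mu+V_\epsilon\le\frac{(\int|\psi|)^2}{2M^2}\le\frac{c\int\psi^2}{M^2}.$$

The identities (8) do not use **A2**, and here $\Omega=0$. They give

$$G\ge\frac{\bar p\,V}{V_\mu+V_\epsilon}\ge\frac{\bar p\,M}{64\,c}.$$

This completes the proof. ∎
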